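# Optimal Inference from Distribution Functions Alone, with or without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu, Lu and Liu (2025) set out to estimate continuous distributions at fast rates without using densities or classical regularity conditions. This paper constructs an estimator that does so optimally. It sees a candidate distribution function only through its values at the observations, has no tuning parameter, and is defined in the same way for every model. The key result is that the sum of the square roots of the fitted spacings is a sub-Gaussian process for the Hellinger distance, over all distributions at once. This gives a finite-sample oracle inequality governed by the local Gaussian width of the model. It needs no bracketing, envelope or discretization, and it allows misspecification and adversarial outliers. The only other assumption is a resolution condition, which we show is necessary and sufficient for the criterion to control Hellinger distance in finite-dimensional models. In such models, regular or not, the squared Hellinger error has the optimal order $1/n$. The same estimator is fully efficient in identifiable Hellinger-Lipschitz models that are differentiable in quadratic mean. For the generalized extreme value family it attains the optimal rates at every value of the shape parameter.

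**keywords:** efficiency, Gaussian width, Hellinger distance, nonregular models, order statistics, spacings.

## 1 Introduction

The theory of estimation for continuous data is mostly written in terms of densities. Maximum likelihood is efficient in smooth models, but its general rate theory needs pointwise control of the densities through bracketing (Wong and Shen, 1995). Without such control it can fail outright. It does so for the generalized extreme value (GEV) family with shape below $-1$ (Smith, 1985), and even for some families with finite Fisher information. A single outlier can also destroy it.

Zhang et al. (2025) proposed to work with distribution functions instead. Their necessary and sufficient estimation (NSE) transforms the data by a candidate distribution function and compares the result with simulated order statistics through the largest ranked quotient. They show that the central quotients tend to one exactly when the candidate is correct, and they argue that relative errors should lead to fast rates. They prove no rate for the estimator. Their work raises a basic question: can one rule, which knows a candidate $G$ only through $G(Y_1),\dots,G(Y_n)$, be optimal in regular and nonregular models alike?

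Two lines of research come closest. The first maximizes a function of the fitted spacings. It began with the product of spacings (Cheng and Amin, 1983; Ranneby, 1984) and was extended to other divergences, including the Hellinger one, by Ranneby and Ekström (1997) and Ghosh and Jammalamadaka (2001). Higher-order spacings give efficient estimators (Ekström et al., 2020) and tests (Singh and Misra, 2021), and there are multivariate versions (Kuljus and Ranneby, 2019). These methods need no densities. However, the rates we know of for them are asymptotic, and they concern pointwise smooth models or particular nonregular families.

The second line builds estimators from pairwise tests. Le Cam (1973) and Birgé (2006) obtain risk bounds from Hellinger entropy after replacing the model by a net. The $\rho$-estimators of Baraud et al. (2017) dispense with the net under VC-type or other empirical-process conditions; see Baraud and Birgé (2016) for shape constraints. Sart (2016) obtains robustness, nonregular rates and, under smoothness, efficiency in parametric models. All of these procedures use densities. So does the minimum Hellinger distance estimator of Beran (1977). Compton and Li (2026) recently developed minimum-distance estimators with Hellinger guarantees for mixture and shape-constrained classes.

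This paper answers the question affirmatively. We prove that the square-root spacings criterion fluctuates no more than the log-likelihood of a Gaussian white noise model with signal $\sqrt g$ (Theorem 2.2). This holds for all distributions and all sample sizes. We then combine the criterion at two scales into one estimator. It satisfies a robust oracle inequality of the kind known for Gaussian least squares (Theorem 3.1), and it is efficient under conditions on the Hellinger geometry alone (Theorem 3.4). We also determine exactly when the criterion controls Hellinger distance in a finite-dimensional model (Theorem 3.2). To our knowledge, no earlier estimator has been shown to have this combination of guarantees, even with access to densities.

Section 2 defines the criterion and gives its probabilistic properties. Section 3 treats point and set estimation. Section 4 contains examples, including the GEV and stable families studied numerically by Zhang et al. Section 5 discusses limitations. The proofs are in the Appendix.

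## 2 Theory of Root Spacings

Throughout, $Y_1,\dots,Y_n$, $n\ge2$, are independent with a continuous distribution $P$ on $\mathbb R$. A model $\mathcal M$ is any set of continuous distributions, and it need not contain $P$. One letter denotes both a distribution and its distribution function. The constants $C,c>0$ may change from line to line, and $C_K,c_K$ depend only on $K$.

For finite measures $F,G$ with densities $f,g$ relative to any dominating measure, let
$$\nu_{F,G}(B)=\int_B(\sqrt f-\sqrt g)^2,\qquad h^2(F,G)=\nu_{F,G}(\mathbb R).$$
The triangle inequality in $L^2(B)$ gives
$$\big|\sqrt{F(B)}-\sqrt{G(B)}\big|\le\sqrt{\nu_{F,G}(B)}.\tag{1}$$

### 2.1 Motivations

The largest ranked quotient has a difficulty at the lowest ranks. Their quotients remain random in the limit, so the theory of Zhang et al. discards all ranks below some $k\gg\sqrt{n\log n}$. But those ranks can hold most of the information.

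Take the shifted exponential family. The increments after $Y_{(k)}$ are independent of $Y_{(k)}$ and carry no information about the shift. Up to the shift, $Y_{(k)}$ is a gamma variable with shape $k$ and rate $n$ plus an independent term. The retained ranks therefore have Fisher information at most $n^2/(k-2)$. They cannot give accuracy $n^{-3/4}$, whereas the sample minimum gives $n^{-1}$.

We keep the idea of comparing fitted and simulated order statistics, but we compare their increments and use all of them. Join $-\infty$ to $+\infty$, so that the line becomes a circle. An *arc* is an interval or the complement of one. Points $y_1,\dots,y_m$ cut the circle into the arcs
$$I_j=(y_{(j)},y_{(j+1)}]\quad(j<m),\qquad I_m=\mathbb R\setminus(y_{(1)},y_{(m)}].$$
Ties produce empty arcs.

**Definition 2.1.** For $2\le m\le n$, the *root spacings criterion* $A_m(G)$ is the average of
$$m^{-1/2}\sum_{j=1}^m\sqrt{G(I_j)}$$
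over all subsamples of size $m$ from $Y_1,\dots,Y_n$.

Up to a constant factor, $A_n(G)$ is the Hellinger affinity between the fitted spacings and those of a simulated uniform sample on the circle, averaged over the simulation. Apart from the joining of the two end spacings, it is one of the criteria of Ranneby and Ekström (1997) and Ghosh and Jammalamadaka (2001).

No subsamples need to be drawn. With $U_i=G(Y_{(i)})$ and $U_{i+n}=U_i+1$, counting the subsamples in which two given points are neighbours gives
$$A_m(G)=\frac1{\sqrt m}\sum_{i=1}^n\sum_{j=1}^{n-m+1}\frac{\binom{n-j-1}{m-2}}{\binom nm}\sqrt{U_{i+j}-U_i}.$$

### 2.2 Basic Properties

Put
$$\gamma_m=\frac{\Gamma(3/2)\,\Gamma(m+1)}{\sqrt m\,\Gamma(m+1/2)},\qquad \gamma=\lim_m\gamma_m=\frac{\sqrt\pi}2.$$

**Proposition 2.1.** *For every distribution $G$, we have $\mathbb EA_m(G)=\gamma_m-D_m(G)$, where*
$$D_m(G)=\frac12\,\mathbb E\sum_{j=1}^m\frac{\big(\sqrt{G(I_j)}-\sqrt{P(I_j)}\big)^2}{\sqrt{mP(I_j)}}$$
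*and the arcs are those of $Y_1,\dots,Y_m$. Moreover $0\le D_m(G)\le h^2(P,G)/2$, and $D_m(G)=0$ if and only if $G=P$.*

Thus, at every sample size, being the true distribution is necessary and sufficient for maximizing the expected criterion.

### 2.3 Uniform Behavior of Root Spacings

Write $Z_m=A_m-\mathbb EA_m$. The next theorem is the foundation of the paper.

**Theorem 2.2.** *For all finite measures $G,G'$, all $2\le m\le n$ and all real $\lambda$,*
$$\mathbb E\exp\big[\lambda\{Z_m(G)-Z_m(G')\}\big]\le\exp\{32\lambda^2h^2(G,G')/n\}.$$
*Replacing any $q$ observations by arbitrary values changes $A_m(G)-A_m(G')$ by at most $8h(G,G')\sqrt{q/n}$.*

Nothing is assumed about how $G$, $G'$ and $P$ are related. They may be mutually singular. By contrast, a log-likelihood ratio can be infinite with positive probability at arbitrarily small Hellinger distance.

Let $W$ be a centered Gaussian process with $\mathbb E\{W(G)-W(G')\}^2=h^2(G,G')$. The *Gaussian width* $w(\mathcal G)$ of a family $\mathcal G$ is the supremum of $\mathbb E\max W$ over its finite subsets.

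We use the following form of Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a separable process on a subset $T$ of a Hilbert space has increments of sub-Gaussian norm at most $\sigma$ times the distance. Then, with probability at least $1-2e^{-x}$, its oscillation is at most $C\sigma\{w(T)+\sqrt x\operatorname{diam}T\}$. By (1), $|A_m(G)-A_m(G')|\le h(G,G')$, so $Z_m$ is separable on every family of finite width. Theorem 2.2 therefore gives the following.

**Corollary 2.3.** *For any family $\mathcal G$, with probability at least $1-2e^{-x}$,*
$$\sup_{G,G'\in\mathcal G}|Z_m(G)-Z_m(G')|\le Cn^{-1/2}\{w(\mathcal G)+\sqrt x\operatorname{diam}_h\mathcal G\}.$$

It remains to bound $D_m$ from below. The criterion cannot detect how a candidate distributes its mass between neighbouring observations. To measure this loss, for a finite partition $\pi$ into arcs let
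$$h_\pi^2(F,G)=\sum_{I\in\pi}\big(\sqrt{F(I)}-\sqrt{G(I)}\big)^2.$$
Let $h_{[t]}(F,G)$ be the infimum of $h_\pi(F,G)$ over the partitions with $F(I)\le t$ and $G(I)\le t$ for all $I\in\pi$.

**Definition 2.2.** The model is *resolved* at $F\in\mathcal M$, with constant $K\ge1$, if
$$h^2(F,G)\le K\{h_{[t]}^2(F,G)+t\}\qquad\text{for all }G\in\mathcal M,\ t>0.$$
It has *dimension at most $d$* at $F$ if $w(\mathcal M_{F,r})\le r\sqrt d$ for all $r>0$, where $\mathcal M_{F,r}=\{G\in\mathcal M:h(F,G)\le r\}$.

By Dudley's entropy bound, the dimension is finite if, for some $p$, every $\mathcal M_{F,r}$ can be covered by $(C/\lambda)^p$ Hellinger balls of radius $\lambda r$ for all $\lambda\le1$.

Call a family $\{F_\theta:\theta\in\Theta\subset\mathbb R^p\}$ *regular* at an interior point $\theta_0$ if three conditions hold. First,
$$\int\big(\sqrt{f_{\theta_0+u}}-\sqrt{f_{\theta_0}}-\tfrac12u^\top\dot\ell\sqrt{f_{\theta_0}}\big)^2=o(|u|^2).$$
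Second, the information $J=\int\dot\ell\dot\ell^\top dF_{\theta_0}$ is nonsingular. Third, $\theta\mapsto F_\theta$ is Lipschitz for $h$ near $\theta_0$. No pointwise smoothness or domination of the densities is involved.

**Proposition 2.4.**

*(a) Let $F,G$ be finite measures without atoms. If $\{g>\lambda f\}$ is a union of at most $k$ intervals for every $\lambda>0$, then*
$$h^2(F,G)\le h^2_{[t]}(F,G)+4kt.$$

*(b) If a family is regular at $\theta_0$, then its restriction to some neighbourhood of $\theta_0$ is resolved and finite-dimensional at $F_{\theta_0}$.*

Part (a) covers every family whose density is a finite formula in $(y,\theta)$ built from arithmetic, $\exp$, $\log$ and case distinctions by inequalities. Indeed, the real exponential field is o-minimal (Wilkie, 1996), so the sets $\{f_\theta>\lambda f_{\theta'}\}$ have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). Jumps, poles and moving endpoints are all allowed.

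## 3 The inference

The criterion $A_n$ detects fine features such as endpoints, but its maximizer is not efficient in smooth models (Ghosh and Jammalamadaka, 2001). The criteria $A_m$ with $m\to\infty$ and $m=o(n)$ turn out to be efficient, but they blur those features. We combine the two scales without testing for regularity.

Let $N=\lceil\sqrt n\rceil$ and $S=A_n+A_N$. Define
$$\tilde F=\arg\max_{G\in\mathcal M}A_n(G),\qquad
\hat F=\arg\max\big\{A_N(G):G\in\mathcal M,\ S(G)\ge S(\tilde F)-1/n\big\}.\tag{2}$$
Any choices that come within $n^{-2}$ of the suprema are allowed. Both steps are convex programs when $\mathcal M$ is convex.

**Condition 3.1.** The distribution $F\in\mathcal M$ and the numbers $K\ge1$ and $\varepsilon\ge n^{-1/2}$ satisfy:

(i) $h^2(F,G)\le K\{h^2_{[4/n]}(F,G)+\varepsilon^2\}$ for all $G\in\mathcal M$;

(ii) $w(\mathcal M_{F,r})\le\sqrt n\,\varepsilon r$ for all $r\ge\varepsilon$.

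Part (ii) is the usual critical-radius condition for least squares in Gaussian white noise; compare Chatterjee (2014). Neither part involves $P$.

**Theorem 3.1.** *Assume Condition 3.1, and let $P$ be any continuous distribution. Suppose that up to $q$ observations are altered arbitrarily, with knowledge of the sample, before $\hat F$ is computed. For every $x>0$, with probability at least $1-e^{-x}$,*
$$h^2(P,\hat F)\le C_K\Big\{h^2(P,F)+\varepsilon^2+\frac{q+x}n\Big\}.$$
*In particular, if $\mathcal M$ is resolved at $F$ with constant $K$ and has dimension at most $d$ there, then*
$$\mathbb Eh^2(P,\hat F)\le C_K\Big\{h^2(P,F)+\frac{d+q+1}n\Big\}.$$

There is no logarithmic factor. The order $1/n$ cannot be improved, since $n$ observations cannot reliably distinguish distributions with $h^2\ll1/n$. The estimator does not use $F$, $K$, $\varepsilon$ or $q$, so it adapts to the local complexity of the model.

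The resolution condition is exactly what the criterion requires.

**Theorem 3.2.** *Let $P=F$, and let $\mathcal M$ be finite-dimensional at $F$. The following are equivalent.*

*(a) The model is resolved at $F$.*

*(b) There is a constant $C_0$ such that for every $n$, with probability at least $1/2$,*
$$h^2(F,G)\le C_0\big[\{A_n(F)-A_n(G)\}_++1/n\big]\qquad\text{for all }G\in\mathcal M.$$

Some such condition is also needed by every other method that uses the same information, including NSE.

**Proposition 3.3.** *Fix $n$ and $\eta>0$. Consider any rule, possibly randomized, that chooses between two continuous distributions $F_+,F_-$ using only $(Y_i,F_+(Y_i),F_-(Y_i))_{i\le n}$. There is a pair with $h^2(F_+,F_-)\ge1$ such that, under one of the two, the rule errs with probability at least $1/2-\eta$.*

For parametric models, the global part of Condition 3.1 can be replaced by identifiability.

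**Condition 3.2.** The set $\Theta\subset\mathbb R^p$ is locally compact, $\theta\mapsto F_\theta$ is one-to-one and continuous for $h$, and $P=F_{\theta_0}$. If a sequence $\theta_j$ leaves every compact subset of $\Theta$, then every weak limit point of $F_{\theta_j}$ on the circle is singular with respect to $P$.

The last requirement is empty for compact $\Theta$. It holds for location-scale families, whose limit points are discrete.

**Theorem 3.4.** *Assume Condition 3.2, and write $\hat F=F_{\hat\theta}$.*

*(a) If the restriction of the model to some neighbourhood of $\theta_0$ is resolved and finite-dimensional at $P$, then $h^2(P,\hat F)=O_P(1/n)$.*

*(b) If the model is regular at $\theta_0$, then $\hat\theta$ is efficient:*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\dot\ell(Y_i)+o_P(1).$$
*Moreover,*
$$\frac{16n}{\sqrt\pi}\{A_N(F_{\hat\theta})-A_N(F_{\theta_0})\}\xrightarrow{d}\chi_p^2.$$

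Simulation from the candidates gives confidence sets with finite-sample coverage. Put $\Lambda(G)=\sup_{\mathcal M}A_n-A_n(G)$, and let $c_\alpha(G)$ be the $(1-\alpha)$-quantile of $\Lambda(G)$ for samples drawn from $G$. Neyman's construction gives the set $\mathcal C=\{G\in\mathcal M:\Lambda(G)\le c_\alpha(G)\}$. Our results control its size.

**Corollary 3.5.** *If $P\in\mathcal M$, then $\mathcal C$ contains $P$ with probability at least $1-\alpha$. Suppose also that Condition 3.1 holds at every $F\in\mathcal M$ with the same $K$ and $\varepsilon$. Then, with probability at least $1-e^{-x}$,*
$$\sup_{G\in\mathcal C}h^2(P,G)\le C_K\Big\{\varepsilon^2+\frac{x+\log(1/\alpha)}n\Big\}.$$

## 4 Examples

The estimator is (2) in every example. The conditions are verified in Appendix A.7.

### 4.1 Extreme Value and Stable Distributions

**Example 4.1.** Consider the full GEV family
$$F_\theta(y)=\exp\big[-\{1+\xi(y-\mu)/\sigma\}_+^{-1/\xi}\big],\qquad\theta=(\mu,\sigma,\xi)\in\mathbb R\times(0,\infty)\times\mathbb R,$$
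with the Gumbel limit at $\xi=0$. At every $\theta_0$, we have $h^2(P,\hat F)=O_P(1/n)$ and $\hat\theta-\theta_0=O_P(n^{-1/2})$. In addition:

- if $\xi_0>-1/2$, then $\hat\theta$ is efficient;
- if $\xi_0=-1/2$, the endpoint $\mu-\sigma/\xi$ is estimated at rate $(n\log n)^{-1/2}$;
- if $\xi_0<-1/2$, the endpoint is estimated at rate $n^{\xi_0}$.

These endpoint rates are optimal. They include the range $\xi_0<-1$, where maximum likelihood fails.

**Example 4.2.** Let $Y=\mu+\sigma V$, where $\mathbb Ee^{-\lambda V}=e^{-\lambda^\alpha}$ and $\alpha$ ranges over a compact subinterval of $(0,1)$. Then $\hat\theta$ is efficient for $(\mu,\sigma,\alpha)$ at every interior point.

### 4.2 Models with Unbounded Likelihood

**Example 4.3.** A Borel injection of a Polish space into $\mathbb R$ preserves Hellinger distances and scores. Theorem 3.4(b) with compact $\Theta$ therefore applies to atomless models on any Polish space. For instance, it gives an efficient estimator in the location family on $\mathbb R^3$ with density proportional to $|y-\theta|^{-1/2}e^{-|y-\theta|^2}$. There the likelihood has a pole at every observation.

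**Example 4.4.** Let $\mathcal M$ consist of the densities on $[0,1]$ whose square roots lie in a fixed ball of the Sobolev space $W_1^s$, $s>1/2$. For every continuous $P$,
$$\mathbb Eh^2(P,\hat F)\le C\Big\{\inf_{F\in\mathcal M}h^2(P,F)+n^{-2s/(2s+1)}+q/n\Big\},$$
where $C$ depends on the ball. The middle term is the usual minimax rate. For $s<1$ the functions in the ball can have poles anywhere, so bracketing arguments are unavailable.

## 5 Discussion

The aims of Zhang et al. (2025) can be met, although with a different criterion from theirs. In resolved finite-dimensional models, the values of the candidate distribution functions at the data suffice for the optimal rate and for robustness. In regular models they also suffice for efficiency. Approximate distribution functions are enough: $|A_m(G)-A_m(G')|\le(2m\|G-G'\|_\infty)^{1/2}$, so uniform errors of size $o(n^{-3})$ change the criteria by $o(1/n)$.

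The results have three limitations. For very rich models, the Gaussian width bound can be slower than the minimax rate, as it can for least squares. Theorem 3.2 characterizes the present criterion, while for arbitrary rules Proposition 3.3 shows only that some restriction is unavoidable. Finally, the observations are identically distributed before contamination, and regression with an unknown design distribution is not covered.

## A Appendix

The map $y\mapsto P(y)\bmod1$ sends the observations to independent uniform points on a circle of length one. We call this the uniform scale.

### A.1 Proof of Proposition 2.1

Let $I(y)$ be the arc of $Y_1,\dots,Y_m$ that contains a fixed point $y$. By rotation invariance on the uniform scale, the law of $P(I(y))$ does not depend on $y$. Integrating over $P(dy)$ gives
$$\mathbb E\{mP(I(y))\}^{-1/2}=\mathbb E\sum_j\sqrt{P(I_j)/m}=\gamma_m\le1,\qquad\mathbb E\{mP(I(y))\}^{-1}=1.\tag{3}$$
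The value $\gamma_m$ comes from the Beta$(1,m-1)$ law of the arc that starts at a given observation. It follows that, for every finite measure $\nu$,
$$\mathbb E\sum_j\frac{\nu(I_j)}{\sqrt{mP(I_j)}}=\gamma_m\nu(\mathbb R).\tag{4}$$

Apply the identity
$$\sqrt a-\sqrt b=\frac{a-b}{2\sqrt b}-\frac{(\sqrt a-\sqrt b)^2}{2\sqrt b}$$
with $a=G(I_j)$ and $b=P(I_j)$, and sum over $j$. The linear terms have total mean zero by (4). This proves the formula for $\mathbb EA_m(G)$.

By (1) and (4), $D_m(G)\le h^2(P,G)/2$. Together with Minkowski's inequality, the same two facts give
$$\big|\sqrt{D_m(G)}-\sqrt{D_m(G')}\big|\le h(G,G').\tag{5}$$

Let $G^*$ be the image of $G$ on the uniform scale, and put $e(u,l)=\big(\sqrt{G^*(u,u+l]}-\sqrt l\big)^2$. Then
$$2D_m(G)=\int_0^1\!\!\int_0^1e(u,l)\,(ml)^{-1/2}\,m(m-1)(1-l)^{m-2}\,du\,dl.\tag{6}$$
If this vanishes, then $G^*$ is uniform. Since $G\{P(\cdot)<P(y)\}\le G(y)\le G\{P(\cdot)\le P(y)\}$, it follows that $G=P$. ∎

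We also record two facts about partitions.

**Lemma A.1.**

*(a) For every distribution $G$ there is an arc partition $\pi$ with $\max_IP(I)\le1/m$ and $h_\pi^2(P,G)\le22D_m(G)$.*

*(b) If $Q$ is a distribution and $\max_{I\in\pi}Q(I)\le t$, then all atomless finite measures $F,G$ satisfy*
$$h^2_{[4t]}(F,G)\le8\{h_\pi^2(Q,F)+h_\pi^2(Q,G)\}.$$

*Proof.* (a) For $l\le1/m$, the weight in (6) is at least $m^2\exp(-1)$. Cut the uniform circle at the points $V_0+(j+V_j)/(2m)$, $1\le j\le2m$, where the $V_j$ are independent and uniform on $[0,1]$. Each of the $2m$ arcs has length at most $1/m$, and its length has density at most $2m$. Its left endpoint is uniform and independent of its length. Pulling the partition back to $\mathbb R$, we obtain
$$\mathbb Eh_\pi^2(P,G)\le4m^2\int_0^{1/m}\!\!\int_0^1e(u,l)\,du\,dl\le8\exp(1)D_m(G).$$
Some realization therefore satisfies the claim.

(b) Keep each cell with $M:=\max\{F(I),G(I)\}\le4t$. It contributes at most twice its contribution to $h_\pi^2(Q,F)+h_\pi^2(Q,G)$. Subdivide every other cell until both masses are at most $4t$. Its pieces together contribute at most $F(I)+G(I)\le2M\le8\big(\sqrt M-\sqrt{Q(I)}\big)^2$. ∎

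### A.2 Proof of Theorem 2.2

By (1), the theorem is the case $a=\sqrt G-\sqrt{G'}$ of the next lemma.

**Lemma A.2.** *Let $a$ be a measurable function of arcs with $|a(I)|\le\sqrt{\nu(I)}$, where $\nu$ is a measure of total mass $v$. Put $T(y)=\sum_ja(I_j)$ for $y\in\mathbb R^m$, and let $\bar T$ be the average of $T/\sqrt m$ over all subsamples of size $m$. Then*
$$\mathbb Ee^{\lambda(\bar T-\mathbb E\bar T)}\le e^{32\lambda^2v/n},\qquad\text{and hence}\qquad\operatorname{Var}\bar T\le64v/n.$$
*Altering $q$ observations changes $\bar T$ by at most $8\sqrt{vq/n}$.*

*Proof. Step 1: deleting points.* Let $I_i^-$ and $I_i^+$ be the arcs on the two sides of $y_i$, with ties ordered by index. Set
$$c_i(y)=2\sqrt{\nu(I_i^-)}+2\sqrt{\nu(I_i^+)}.$$
Each arc is counted twice, so $\sum_ic_i(y)^2\le16v$.

Delete the points with indices in a set $B$. The arcs adjacent to them merge into longer arcs, and the other arcs are unchanged. If all points are deleted, the single arc $\mathbb R$ remains. By subadditivity of the square root, the merged arcs have total $\sqrt\nu$ no larger than the arcs they replace. Thus $T$ changes by at most $\sum_{i\in B}c_i(y)$.

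Deleting from $y$ and $y'$ the coordinates where they differ leaves the same configuration. Hence
$$|T(y)-T(y')|\le\sum_{i:\,y_i\ne y_i'}\{c_i(y)+c_i(y')\}.\tag{7}$$
If $q'$ coordinates differ, the right side is at most $8\sqrt{vq'}$. A subsample contains $qm/n$ altered observations on average. Jensen's inequality gives the last claim of the lemma.

*Step 2: concentration of $T$.* We use the coupling of Marton (1996); see also Boucheron et al. (2013, Chapter 8). Let $Q$ have density proportional to $e^{\lambda T}$ relative to $P^m$, and let $\mathcal K$ be its Kullback–Leibler divergence from $P^m$. Let $\phi_i$ be the conditional $P$-density of the $i$th coordinate under $Q$, given the earlier ones.

Generate $X\sim P^m$ and $X'\sim Q$ one coordinate at a time. At step $i$, couple $P$ and $\phi_i(\cdot\mid X'_{<i})P$ maximally.

Given the first $i-1$ steps and all of $X$, the event $X_i\ne X_i'$ has probability $(1-\phi_i(X_i))_+$. This is because the later coordinates of $X$ are independent of the first $i$ steps. Given the first $i-1$ steps and all of $X'$, the event has probability $(1-1/\phi_i(X_i'))_+$. This is because the later coordinates of $X'$ depend on the first $i$ steps only through $X'_{\le i}$.

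Put $\alpha_i=\mathbb P(X_i\ne X_i'\mid X)$ and $\beta_i=\mathbb P(X_i\ne X_i'\mid X')$. Taylor's formula gives
$$(1-z)_+^2+z(1-1/z)_+^2\le2(z\log z-z+1).$$
Jensen's inequality and the chain rule for $\mathcal K$ now give $\sum_i\mathbb E(\alpha_i^2+\beta_i^2)\le2\mathcal K$. By (7) and Cauchy–Schwarz,
$$|\mathbb ET(X')-\mathbb ET(X)|\le\sum_i\mathbb E\{c_i(X)\alpha_i+c_i(X')\beta_i\}\le\sqrt{32v}\,\sqrt{2\mathcal K}=8\sqrt{v\mathcal K}.$$
Therefore
$$\log\mathbb Ee^{\lambda(T-\mathbb ET)}=\lambda\{\mathbb ET(X')-\mathbb ET(X)\}-\mathcal K\le16\lambda^2v.$$

*Step 3: averaging.* Let $k=\lfloor n/m\rfloor$. Following Hoeffding (1963), write $\bar T$ as an average, over permutations of the sample, of means of $k$ independent copies of $T/\sqrt m$. By Jensen's inequality, its centered log moment generating function is at most $16\lambda^2v/(km)$. Finally, $km\ge n/2$. ∎

### A.3 Proof of Proposition 2.4

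(a) Let $\pi$ have all $F$- and $G$-masses at most $t$. The standard identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,\lambda b)\lambda^{-3/2}d\lambda$ gives
$$h^2-h_\pi^2=\frac12\int_0^\infty\sum_{I\in\pi}\Big[\min\{G(I),\lambda F(I)\}-\int_I\min(g,\lambda f)\Big]\lambda^{-3/2}\,d\lambda.$$
A bracket vanishes unless the interior of $I$ contains one of the at most $2k$ endpoints of $\{g>\lambda f\}$. Each bracket is at most $t\min(1,\lambda)$. Since $\int_0^\infty\min(1,\lambda)\lambda^{-3/2}d\lambda=4$, the claim follows.

(b) Let $P=F_{\theta_0}$. Differentiability in quadratic mean implies differentiability in $L^1$. Hence, uniformly in $\pi$,
$$2h_\pi(P,F_{\theta_0+u})\ge\sum_{I\in\pi}|F_{\theta_0+u}(I)-P(I)|\ge\big\|\mathbb E_P(u^\top\dot\ell\mid\pi)\big\|_{L^1(P)}-o(|u|).$$
As $\max_IP(I)\to0$, we have $\mathbb E_P(\dot\ell\mid\pi)\to\dot\ell$ in $L^1(P)$, uniformly over arc partitions. To see this, approximate $\dot\ell$ by a continuous function on the uniform circle.

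Since $J$ is nonsingular, there are $c,t_0,\delta>0$ such that
$$c|u|\le h_{[t]}(P,F_{\theta_0+u})\le h(P,F_{\theta_0+u})\le C|u|\qquad(t\le t_0,\ |u|\le\delta).$$
This proves the resolution inequality for $t\le t_0$. For larger $t$ it follows from $h^2\le2$. A Hellinger ball of radius $r$ about $P$ is contained in the Lipschitz image of a Euclidean ball of radius $r/c$, so the dimension is finite. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.5

Put $\rho^2=h^2(P,F)+\varepsilon^2+(q+x)/n$, and write $h=h(F,G)$.

Apply Corollary 2.3 to the unaltered sample, for $m\in\{N,n\}$ and each ball $\mathcal M_{F,2^j\rho}$, $j\ge0$, with $x+j+3$ in place of $x$. The failure probabilities sum to less than $e^{-x}$. By Condition 3.1(ii) and $\rho\ge\varepsilon\ge n^{-1/2}$, the oscillation on the $j$th ball is at most $C2^j\sqrt{j+4}\,\rho^2\le C2^{3j/2}\rho^2$.

The alteration changes $A_m(F)-A_m(G)$ by at most $8h\rho$, and $D_m(F)\le\rho^2$. So, with probability at least $1-e^{-x}$, the criteria computed from the altered data satisfy
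$$|A_m(F)-A_m(G)-D_m(G)|\le C(\rho^{1/2}h^{3/2}+\rho^2)\tag{8}$$
for all $G\in\mathcal M$ and both values of $m$.

Take the partition in Lemma A.1(a) with $m=n$, and apply Lemma A.1(b) with $Q=P$. Condition 3.1(i) gives
$$h^2\le K\{8h^2(P,F)+176D_n(G)+\varepsilon^2\}\le176K\{D_n(G)+\rho^2\}.$$
Also $0\le D_m(G)\le h^2+\rho^2$ for both $m$. Insert these bounds in (8), and use Young's inequality to absorb $\rho^{1/2}h^{3/2}$. For all $G\in\mathcal M$ we obtain
$$c_Kh^2-C_K\rho^2\le A_n(F)-A_n(G),\tag{9}$$
$$c_Kh^2-C_K\rho^2\le S(F)-S(G)\le C(h^2+\rho^2).\tag{10}$$

Since $A_n(\tilde F)\ge A_n(F)-n^{-2}$, inequality (9) gives $h^2(F,\tilde F)\le C_K\rho^2$. The upper bound in (10) then gives $S(F)-S(\tilde F)\le C_K\rho^2$. Every $G$ that is feasible in the second step of (2) thus has $S(F)-S(G)\le C_K\rho^2$. By the lower bound in (10), it has $h^2(F,G)\le C_K\rho^2$. The triangle inequality proves the first assertion of the theorem. For the second, take $\varepsilon^2=(d+4)/n$ and integrate over $x$.

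In the corollary, coverage holds by the definition of $c_\alpha$. Apply (9) with the sampling distribution and $F$ both equal to a given member $G$, and with $x=\log(1/\alpha)$. This gives $c_\alpha(G)\le C_K\{\varepsilon^2+\log(1/\alpha)/n\}$. Every $G\in\mathcal C$ satisfies $A_n(P)-A_n(G)\le c_\alpha(G)$. Apply (9) again with $F=P$. ∎

### A.5 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* Statement (a) implies (b) by (9) with $x=1$.

Assume (b), fix $G$, and write $h=h(F,G)$. By Lemma A.2 and Chebyshev's inequality, $A_n(F)-A_n(G)\le D_n(G)+16h/\sqrt n$ with probability at least $3/4$. This event meets the event in (b). Solving the resulting quadratic inequality gives
$$h^2\le C_1\{D_n(G)+1/n\}\qquad(n\ge2),\tag{11}$$
with $C_1$ independent of $G$ and $n$.

Let $\pi$ have all $F$- and $G$-masses at most $t$. Define $\bar G$ to have the same cell masses as $G$ and to be proportional to $F$ within each cell. On cells with $F(I)=0$, let $\bar G=G$. Then $h(F,\bar G)=h_\pi(F,G)$ and $h(G,\bar G)\le2h$.

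A cell containing no observation lies inside one sample arc. Replacing $G$ by $\bar G$ on such cells therefore changes no $G(I_j)$. If $O$ is the union of the occupied cells, (1) gives
$$\Big(\sqrt{G(I_j)}-\sqrt{\bar G(I_j)}\Big)^2\le\nu_{G,\bar G}(I_j\cap O).$$
For each $y$, $\mathbb P(y\in O)\le nt$. By (3) and Cauchy–Schwarz,
$$\mathbb E\big[1_O(y)\{nF(I(y))\}^{-1/2}\big]\le\sqrt{nt}.$$
Integrate this against $\nu_{G,\bar G}$, and use (1) and (4) for the pair $F,\bar G$. The result is
$$D_n(G)\le h_\pi^2(F,G)+4\sqrt{nt}\,h^2.$$

Let $\delta=(8C_1)^{-2}$. For $t\le\delta/2$, take $n=\lfloor\delta/t\rfloor$ in (11). This gives $h^2\le2C_1\{h_\pi^2(F,G)+2t/\delta\}$. Take the infimum over $\pi$. For larger $t$, use $h^2\le2$. ∎

*Proof of Proposition 3.3.* Fix $L\ge4$ and let $V$ be uniform on $[0,1]$. On the middle part $[1/L,1-1/L]$ of $[0,1]$, consider the function
$$u\mapsto\operatorname{dist}(Lu+V,\mathbb Z)/L.$$
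Extend it linearly so that it vanishes at $0$ and $1$. Divide $[0,1]$ into $M$ equal cells, and place on each an independent copy of this function, scaled by $1/M$ in both directions. Call the result $z$.

Since $|z'|\le1$, the functions $F_\pm(y)=y\pm z(y)$ are distribution functions on $[0,1]$. On the middle parts their densities are $2$ and $0$ in some order. Hence $h^2(F_+,F_-)\ge2(1-2/L)\ge1$.

Suppose that $y_1,\dots,y_n$ lie in the middle parts of distinct cells. Given the values $z(y_i)$, the slopes $z'(y_i)$ are independent fair signs. So $\prod_i\{1\pm z'(y_i)\}$ has conditional mean one. After averaging over $z$, the laws of $(Y_i,z(Y_i))_{i\le n}$ under the two hypotheses therefore agree on this event. Its probability is at least $1-2n/L-n^2/M$.

The sum of the two error probabilities, averaged over $z$, is at least this number. Take $L$ and $M$ large, and choose a realization of $z$ for which the sum is at least its average. ∎

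### A.6 Proof of Theorem 3.4

In this proof $m\in\{N,n\}$, and constants may depend on the model.

*Step 1: localization.* The weak limit points in Condition 3.2 form a compact set. For each of them there is a finite union $O$ of open arcs to which it gives mass above $0.99$, while $P(O)<0.01$. Giving mass above $0.99$ to $O$ is a weakly open property. So there are finitely many such sets, and a compact $\Theta_1\ni\theta_0$, such that every $\theta\notin\Theta_1$ has $F_\theta(O)>0.99$ for one of them.

If $O$ consists of $k$ arcs, the number of subsample arcs meeting it is at most $k$ plus the number of subsample points in it. Let $P_n$ be the empirical distribution. By Cauchy–Schwarz and Jensen's inequality,
$$A_m(F_\theta)\le\sqrt{P_n(O)+k/m}+0.1.$$
With probability tending to one, this is below $0.3$ for all $\theta\notin\Theta_1$. On the other hand, Theorem 2.2 with $G'=0$ gives $Z_m(G)\to0$ in probability for each $G$. Hence $S(\tilde F)\ge A_n(\tilde F)\ge\gamma-o_P(1)$, where $\gamma>0.8$. So $\tilde F$ and the feasible set in (2) lie in $\Theta_1$ with probability tending to one.

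The process $Z_m$ is $2$-Lipschitz for $h$, so $\sup_{\Theta_1}|Z_m|\to0$ in probability. Approximating a half-line and its complement from inside by the cells of Lemma A.1(a) gives
$$\|G-P\|_\infty\le\sqrt{22D_n(G)}+2/n.$$
By compactness and identifiability, $D_n(F_\theta)\to0$ on $\Theta_1$ therefore forces $\theta\to\theta_0$.

Now $D_n(\tilde F)=o_P(1)$, so $\tilde F$ is consistent. Every feasible $G$ then satisfies, uniformly,
$$D_n(G)\le D_n(\tilde F)+D_N(\tilde F)+o_P(1)\le h^2(P,\tilde F)+o_P(1)=o_P(1).$$
Thus the feasible set shrinks to $\theta_0$. The argument following (10), applied to the restricted model, proves (a).

Under the assumption of (b), Proposition 2.4(b) and its proof now show that both estimators in (2) are $\sqrt n$-consistent for $\theta_0$.

*Step 2: local expansion.* For $s\in L^2(P)$, let $L_m(s)$ be the subsample average of
$$l_m(s)=\sum_j\frac{\int_{I_j}s\,dP}{\sqrt{mP(I_j)}}.$$
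By (4), and by Lemma A.2 with $d\nu=s^2dP$,
$$\mathbb EL_m(s)=\gamma_m\int s\,dP,\qquad\operatorname{Var}L_m(s)\le64\|s\|^2/n.\tag{12}$$
So $\Delta_m=(2/\gamma)\sqrt n\,L_m(\dot\ell)$ is bounded in probability. We claim that, uniformly for $u$ in compact sets,
$$n\{A_m(F_{\theta_0+u/\sqrt n})-A_m(P)\}=\frac\gamma4\Big(u^\top\Delta_m-\frac12u^\top Ju\Big)+o_P(1).\tag{13}$$

First let $s$ have mean zero and be continuous on the uniform circle, and put $dG_n=(1+s/\sqrt n)\,dP$. Let $\bar s_j$ be the $P$-mean of $s$ on $I_j$. Expanding $(1+\bar s_j/\sqrt n)^{1/2}$ gives
$$n\{A_m(G_n)-A_m(P)\}=\tfrac12\sqrt n\,L_m(s)-\tfrac18R_m+O(n^{-1/2}),$$
where $R_m$ is the subsample average of $\sum_j\sqrt{P(I_j)/m}\,\bar s_j^{\,2}$. The longest arc on the uniform scale shrinks in probability, so $R_m-L_m(s^2)\to0$ in $L^1$. By (12), $R_m\to\gamma\|s\|^2$ in probability.

For fixed $u$, choose such an $s$ within $\delta$ of $u^\top\dot\ell$ in $L^2(P)$. For large $n$, we have $h(G_n,F_{\theta_0+u/\sqrt n})\le\delta/\sqrt n$. Replacing one distribution by the other changes $nZ_m$ by a term of variance at most $64\delta^2$. By (5), it changes $nD_m$ by $O(\delta)$. By (12), replacing $s$ by $u^\top\dot\ell$ changes the linear term by $O(\delta)$ in $L^2$. Letting $\delta\to0$ proves (13) for fixed $u$.

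By Theorem 2.2 and the Lipschitz assumption, the centered left side of (13) has sub-Gaussian increments of order $|u-u'|$. By (5), its mean is Lipschitz on compact sets, uniformly in $n$. It is therefore asymptotically equicontinuous, and (13) holds uniformly.

*Step 3: the coarse criterion has the efficient score.* Work on the uniform circle. Let $s$ have mean zero, and put $\psi(y)=\mathbb E\{l_N(s)\mid Y_1=y\}$. The Hoeffding decomposition of a U-statistic of order $N$ gives
$$L_N(s)=\frac Nn\sum_{i=1}^n\psi(Y_i)+R,\qquad\mathbb ER^2\le\frac{N^2}{n^2}\operatorname{Var}l_N(s)\le\frac{64N\|s\|^2}{n^2}=o(1/n).$$

Let $I'(v)$ be the arc containing $v$ when $Y_1$ is omitted. Since $\mathbb E|I'(v)|^{-1/2}$ is constant and $s$ has mean zero,
$$N\psi(y)=\int s(v)\kappa_N(v-y)\,dv,$$
where
$$\kappa_N(v-y)=\sqrt N\,\mathbb E\big\{|I(v)|^{-1/2}-|I'(v)|^{-1/2}\mid Y_1=y\big\}.$$
This kernel is nonnegative. By (3), its integral is
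$$\sqrt N\big(\sqrt N\gamma_N-\sqrt{N-1}\,\gamma_{N-1}\big)=\gamma_N/2.$$

If $v$ and $y$ are more than $\delta$ apart, the two arcs differ only when $y$ is an endpoint of $I(v)$. Hence $\kappa_N(v-y)\le2\sqrt{N/\delta}\,(1-\delta)^{N-1}$ there. So $2\kappa_N/\gamma_N$ is an approximate identity, and $N\psi\to\gamma s/2$ in $L^2$. It follows that
$$\Delta_N=n^{-1/2}\sum_{i=1}^n\dot\ell(Y_i)+o_P(1).\tag{14}$$

*Step 4: the efficient point is feasible.* Put $u_m=J^{-1}\Delta_m$ and $|u|_J^2=u^\top Ju$. By (13), up to a term free of $u$ and an error $o_P(1)$, the criterion $nA_m$ equals $-(\gamma/8)|u-u_m|_J^2$. So the local parameter of $\tilde F$ is $u_n+o_P(1)$. In the same sense, $nS$ equals
$$-\frac\gamma8\big(|u-u_n|_J^2+|u-u_N|_J^2\big).$$
This function has the same value at $u_n$ and at $u_N$. Hence
$$n\{S(F_{\theta_0+u_N/\sqrt n})-S(\tilde F)\}=o_P(1),$$
and $F_{\theta_0+u_N/\sqrt n}$ is feasible in (2) with probability tending to one.

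Since $\hat F$ maximizes $A_N$ over the feasible set, $\sqrt n(\hat\theta-\theta_0)=u_N+o_P(1)$. With (14), this is efficiency. Finally, (13) gives
$$n\{A_N(\hat F)-A_N(P)\}=(\gamma/8)\Delta_N^\top J^{-1}\Delta_N+o_P(1),$$
which proves the chi-square limit. ∎

### A.7 Proofs for the Examples

Constants may depend on the true parameter, and $E$ denotes a unit exponential variable.

**Example 4.1.** Hellinger continuity follows from Scheffé's theorem. Suppose that $\theta_j$ leaves every compact set. If $\xi_j$ stays bounded, the location or scale degenerates, and the limit points are discrete. If $|\xi_j|\to\infty$, let $b_j$ be the finite endpoint. Then $\log|Y-b_j|$ is a translate of $-\xi_j\log E$, so it gives vanishing mass to all intervals of any fixed length. Each limit point is thus carried by at most two points. This proves Condition 3.2. The family is resolved by Proposition 2.4(a).

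For $\xi>-1/2$, the family is differentiable in quadratic mean, with continuous nonsingular information (Bücher and Segers, 2017). It is therefore locally Lipschitz for $h$, and Theorem 3.4(b) applies.

For $\xi_0\le-1/2$, write $Y=b-sE^{1/a}$ with $a=-1/\xi$. Restrict $(a,b,s)$ to a small neighbourhood of the true value, where $a_0\le2$. We use three facts.

(i) We have $|\theta-\theta_0|\le Ch(F_\theta,P)$. The three parameter derivatives of $\log(-\log F_\theta(y))=a\log\{(b-y)/s\}$ are linearly independent functions of $y<b_0$. So the values of $F_\theta$ at three suitable points are local coordinates, and $\|F_\theta-P\|_\infty\le h(F_\theta,P)$.

(ii) For fixed $b$, the family is Lipschitz for $h$ in $(a,s)$. This is because $\log(b-Y)$ follows a reflected Gumbel location-scale family.

(iii) Shifting $b$ by a small $\tau>0$ gives a squared Hellinger distance of exact order
$$\Omega_a(\tau)=\tau^a/a+\tau^2\int_\tau^1x^{a-3}dx,$$
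uniformly in the neighbourhood. To see this, let $f$ be the density of $sE^{1/a}$. Then $|(\sqrt f)'|\le Cx^{(a-3)/2}$ on $(0,1]$, and this derivative has bounded $L^2$ norm on $[1,\infty)$. For the upper bound, use the derivative on $x>\tau$ and the masses $O(\tau^a)$ elsewhere. For the lower bound, the difference between the supports contributes $c\tau^a$, which suffices if $a_0<2$. If $a_0=2$, use also $(\sqrt f)'\ge cx^{(a-3)/2}$ near zero.

For $\tau\le1/2$, we have $\tau\Omega_a'(\tau)=2\tau^2\int_\tau^1x^{a-3}dx\ge\beta\Omega_a(\tau)$ for some fixed $\beta\in(0,2]$. Hence $\Omega_a(\lambda\tau)\le\lambda^\beta\Omega_a(\tau)$ for $\lambda\le1$.

By (i), the Hellinger ball of radius $r$ about $P$ splits into $(C/\lambda)^2$ parts, on each of which $(a,s)$ varies by at most $\lambda r$. In each part, choose a member $(a^*,b^*,s^*)$ for which $|b^*-b_0|$ is at least half its supremum. By (i)–(iii), $\Omega_{a^*}(|b^*-b_0|)\le Cr^2$.

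Keep $(a^*,s^*)$ fixed and use a grid in $b$ with mesh $\lambda|b^*-b_0|$. This covers the part by $C/\lambda$ balls of radius $C\lambda^{\beta/2}r$. The dimension is therefore finite, and Theorem 3.4(a) applies.

Facts (i)–(iii) then give $\hat\theta-\theta_0=O_P(n^{-1/2})$ and $\Omega_{a_0}(|\hat b-b_0|)=O_P(1/n)$. These are the stated rates. By (iii), endpoint shifts of smaller order have $h^2=o(1/n)$ and cannot be detected.

**Example 4.2.** Kanter (1975) shows that $V$ has the law of $B_\alpha(U)E^{-(1-\alpha)/\alpha}$. Here $U$ is uniform on $(0,\pi)$ and independent of $E$, and
$$B_\alpha(u)=\sin(\alpha u)\,\{\sin((1-\alpha)u)\}^{(1-\alpha)/\alpha}(\sin u)^{-1/\alpha}.$$
Given $U$, the variable $Y$ is Fréchet with location $\mu$, scale $\sigma B_\alpha(U)$ and shape $\alpha/(1-\alpha)$. Its root density is continuously differentiable in the parameters.

We have $B_\alpha\ge c$ and $|\partial_\alpha\log B_\alpha(u)|\le C(1+|\log\sin u|)$. So the Fisher information of $(U,Y)$ is finite and continuous, by dominated convergence. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6) and the local Lipschitz bound. Differentiability in quadratic mean passes to any statistic (Le Cam and Yang, 1988), and Hellinger distances can only decrease. Both properties therefore hold for $Y$.

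For $t>0$, the log characteristic function of $Y$ is $i\mu t-(\sigma t)^\alpha e^{-i\pi\alpha/2}$. It identifies the parameters, and its three parameter derivatives are linearly independent. Hence $J$ is nonsingular. Escaping sequences have discrete limit points, since their location or scale degenerates. Theorem 3.4(b) applies.

**Example 4.3.** The root density has a square-integrable weak gradient, because $|y|^{-5/2}$ is locally integrable in $\mathbb R^3$. Its translates are therefore continuously differentiable in $L^2$. By symmetry, $J$ is a positive multiple of the identity. So the family is regular.

**Example 4.4.** Birman and Solomjak (1967) prove two facts for $s>1/2$. A ball of $W_1^s[0,1]$ has $L^2$ entropy at most $C\delta^{-1/s}$ at radius $\delta$. Each of its members is within $Ck^{-s}$ in $L^2$ of a piecewise polynomial of fixed degree with at most $k$ pieces.

By the first fact and Dudley's bound, $w(\mathcal M_{F,r})\le Cr^{1-1/(2s)}$. So Condition 3.1(ii) holds with $\varepsilon=Cn^{-s/(2s+1)}$.

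For $F,G\in\mathcal M$, let $F',G'$ have as densities the squares of the approximating piecewise polynomials. Proposition 2.4(a) applies to $F',G'$ with $Ck$ intervals. Lemma A.1(b) with $Q=F$ and the triangle inequality then give
$$h^2(F,G)\le C\{h^2_{[4t]}(F',G')+kt+k^{-2s}\}\le C\{h^2_{[t]}(F,G)+kt+k^{-2s}\}.$$
Taking $t=4/n$ and $k=\lceil n^{1/(2s+1)}\rceil$ proves Condition 3.1(i). Theorem 3.1 completes the proof. ∎
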